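\documentclass[10pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Ent}{\mathbf{H}}
\newcommand{\Inf}{\mathbf{I}}
\newcommand{\Hist}{\mathcal{H}}

\begin{document}

\title{The Limits of Buffering in the VAT-Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the VAT-model (virtual address translation model), a random access to an array of $n$ words costs about $h=\log_K(n/M)$ cache faults, where $K$ is the arity of the translation tree and $M$ is the cache size. We determine how much reads must suffer if writes are buffered to avoid this cost. Let $B$ be the page size and let $\ell=\log_B(n/M)$ tend to infinity. Assume that $B$ is at least the word length and that the cache holds a sufficiently large constant number of translation paths. If writes cost $(1-\alpha)h$ amortized faults for a constant $0<\alpha<1$, then the optimal expected cost of a read is $(1+o(1))\,\alpha h\log_2\ell$. The lower bound allows arbitrary encodings and free computation, and it holds already for membership under insertions.
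\end{abstract}

\section{Introduction}

A program that runs in virtual memory pays for more than the data it touches. Every address is translated by a walk in a $K$-ary tree of depth $d$, and the nodes of this tree compete with the data for the cache. The VAT-model of Jurkiewicz and Mehlhorn~\cite{JM} adds the faults caused by these walks to the cost of the EM-model (external memory model). Let $M$ be the size of the cache and $B$ the size of a page, both in words, and put
\[ h=\log_K(n/M),\qquad \ell=\log_B(n/M). \]
A random access to an array or hash table of size $n$ costs about $h$ faults. If $K=B$, $M=n^{o(1)}$, and the address space has size $O(n)$, then $h=\ell=(1+o(1))d$.

Jurkiewicz, Mehlhorn, and Nicholson~\cite{JMN} showed that the walks can often be amortized. An algorithm with EM-cost $C(M,B,n)$ has VAT-cost at most $4d\,C(M/4,dB,n)$, given a sufficiently tall cache. For sorting, this makes translation essentially free. It does not help an array that is accessed at random. A read has to be answered at once, but a write can be postponed and carried out together with other writes. We therefore ask: \emph{can writes be relieved of the page walk, or of a part of it, while a read still costs $O(1)$ page walks?}

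The corresponding question for the EM-model is well understood. Write $t_u$ for the amortized cost of an update and $t_q$ for the cost of a query. Following work of Wei, Yi, and Zhang~\cite{WYZ,YZ}, Verbin and Zhang~\cite{VZ} showed that $t_u\le 1-\varepsilon$ forces $t_q=\Omega(\log_B n)$. Iacono and P\u{a}tra\c{s}cu~\cite{IP} extended this to a trade-off for smaller $t_u$. The bound is attained by buffered search trees~\cite{Arge,BF}, and also cache-obliviously~\cite{xDict,CFS}.

These results leave our question open. For $K=B$, a query cost of $\log_B n$ is only the price of one page walk. One can try to apply them to each layer $i$ of the translation tree, regarding its nodes as blocks of size $BK^i$. They then take effect only for $i$ larger than about $t_u$, where they give $\Omega(h/i)$. Even if these bounds could be added, the sum would be $\Omega(h\log(h/t_u))$. This permits writes at a hundredth of the usual cost together with reads in $O(h)$. On the algorithmic side, a search in a van Emde Boas layout~\cite{Prokop} is known to cost $O(h\log\ell)$ faults; see~\cite{JM}, and~\cite{Locality} for a related model.

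Our main result is that every fault saved per write costs about $\log \ell$ faults per read. Logarithms without a base are binary. All results assume $\ell\to\infty$, $K\le B$, $B$ at least the word length, and $M\ge 32dB$; Section~\ref{sec:VAT} gives the details.

\begin{theorem}\label{thm:main}
There is a threshold $t_{\min}=O(1+h\log\ell/\sqrt B)=o(h)$ with the following property. Consider an array of $n$ words, or a subset of $[n]$ under insertions and membership queries, on a VAT-machine with online cache replacement. For $t_{\min}\le t_u\le h$, let $t_q$ be the least expected query cost of an error-free data structure with expected amortized update cost $t_u$. Then $t_q=\Theta(h+(h-t_u)\log\ell)$, and more precisely
\[ (h-t_u)(\log\ell-\log\log\ell)-O(h)\ \le\ t_q\ \le\ (h-t_u)\log\ell+O(h). \]
\end{theorem}

So the answer to the question is no. If reads cost $O(h)$, only an $O(1/\log\ell)$ fraction of the cost of a write can be saved. In particular, no VAT-algorithm, cache-oblivious or not, matches the EM-costs of a buffered search tree up to constant factors. The lower bound places no restriction on how keys are encoded, and it extends to queries that may err (Theorem~\ref{thm:lower}). For queries that may reorganize the data structure, we show that buffering starts to pay when writes outnumber reads by a factor of order $\log\ell$ (Theorem~\ref{thm:mixed}).

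The upper bound combines known tools, and the lower bound is the main contribution. We divide the possible ages of a key into scales and show that every scale is paid for by the queries or by the insertions. A query pays by visiting a page whose popularity matches the scale. Pages that serve distant scales are far apart in the translation tree, and this yields the factor $\log\ell$. If queries skip a scale, then the addresses written to reveal one digit of the time at which each key was inserted. A fault conveys only about $\log K$ bits of address, so these costs add up over the scales.

Several ingredients have precedents. Arguing separately about the recent past at each scale goes back to Fredman and Saks~\cite{FS}, and trees of time intervals are used in~\cite{PD}. Classifying blocks by the number of keys that use them, and viewing the queries that touch recently written blocks as a filter, come from~\cite{WYZ,YZ,VZ,IP}. Counting access patterns is the idea of the permuting bound~\cite{AV}. Bender et al.~\cite{Search} found the exact constant for static comparison-based cache-oblivious search, and we borrow their random placement of the layout.

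\section{The VAT-Model}\label{sec:VAT}

Memory consists of $K^d$ pages of $B$ words, and a word has $w$ bits. The pages are the leaves of a complete $K$-ary tree of depth $d$, in the order of their addresses. They form layer $0$, and the root forms layer $d$. We write $c^{(i)}$ for the ancestor of page $c$ on layer $i$. The cache holds $m=M/B$ nodes, which may be pages or internal nodes. An access to page $c$ accesses its \emph{translation path} $c^{(d)},\dots,c^{(0)}$. A node must be in the cache when it is accessed, and loading a node is a \emph{fault}. Thus, in a period with $F$ faults, at most $F+m$ distinct nodes are accessed.

Only faults are charged. A program may keep $O(M)$ words of private state, and it has free access to a random string. Except in Theorem~\ref{thm:mixed}, cache replacement is online. The program may control it, and any bookkeeping belongs to the private state. A \emph{state} consists of the private state, the set of cached nodes, and the current contents of all pages. The program may choose its initial state.

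We assume throughout that
\[ 2\le K\le B,\qquad w\le B,\qquad K^dB\le 2^w,\qquad m\ge 32d, \]
and that the address space has room for a sufficiently large constant times $n$ words. The first condition says that a node fits into a page, and the third that an address fits into a word. It follows that
\[ \ell\le h\le d<B. \]
We assume that $\ell$ is sufficiently large. Asymptotic notation refers to $\ell\to\infty$, and the hidden constants are absolute.

The \emph{array problem} asks us to read and write the entries of an array of $n$ words, initially zero. The \emph{membership problem} asks us to insert keys from $[n]$ into an initially empty set, and to answer whether a given key is present. An array solves the membership problem. We prove the upper bound for the former and the lower bound for the latter.

A data structure has \emph{update cost} $t_u$ if every sequence of $u$ updates causes at most $ut_u$ faults in expectation. It has \emph{query cost} $t_q$ if, after every sequence of updates, every query causes at most $t_q$ faults in expectation. It has \emph{error} $\eta$ if each query is answered wrongly with probability at most $\eta$. Probabilities refer to the random string.

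\section{Buffered Trees as VAT-Algorithms}

We let a buffered tree resolve the leading digits of an index, and we resolve the remaining digits by direct addressing. Writes then travel in batches through the first part, and pay individually only for the second. The buffering rule is that of~\cite{BF}.

\begin{theorem}\label{thm:upper}
For every $g\in[0,h]$, the array problem has an error-free solution that uses $O(n)$ words and has
\[ t_u\le h-g+O(1+h\log\ell/\sqrt B),\qquad t_q\le g\log\ell+O(h). \]
Reads do not modify the data structure. A plain array has $t_u,t_q\le h+O(1)$.
\end{theorem}

\begin{proof}
Let $f=\lfloor\sqrt B\rfloor$, $\beta=\lfloor\sqrt B/8\rfloor$, $k=\lfloor m/8\rfloor$, and $L=\lfloor g/\log_K f\rfloor$. Then $f^L\le K^g<f^{L+1}$ and $L\le3\ell$. We use $k$ complete $f$-ary trees with levels $0,\dots,L$. Each of their vertices occupies one page, so together they take at most $2kf^L\le n/B$ pages. We also store the array itself and divide it into $kf^{L+1}$ consecutive segments of nearly equal length. The segments serve as the children of the leaves. Each spans $O(K^{h-g})$ pages.

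Between operations, a vertex holds at most $f\beta$ pending writes. A new write is added to the root above its index. Whenever a vertex holds more than $f\beta$ writes, more than $\beta$ of them belong below the same child. We move the oldest $\beta$ of these to that child and continue there. If the child is a segment, we carry out the writes in order. A vertex never holds more than $(f+1)\beta\le B/4$ writes, so it fits into its page. A read follows the path from the root to the segment. It returns the newest pending write for its index or, if there is none, the array entry.

We store the roots consecutively. Each subtree rooted on level~1 is stored in van Emde Boas order: cut it at half its height, and store the top part and then the bottom parts recursively. The whole structure occupies an interval of $O(n/B)$ pages. We add a uniformly random offset modulo $K^d$ to all page numbers.

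Two sets of nodes stay in the cache permanently. The first consists of the translation paths of the roots. The second consists of all nodes above the structure on layers $i\ge i_0$, where $i_0=\lceil h\rceil+O(1)$. An interval of $z$ pages has at most $z/K^i+2$ ancestors on layer $i$. Hence, for a suitable constant in $i_0$, each set has at most $m/4+2(d+1)$ nodes. There is room left for the translation paths of the three pages most recently used. No access costs more than $i_0$ faults, which also proves the claim about plain arrays.

Consider a step from one page to another at distance $D\ge 1$. Because of the offset, their ancestors on layer $i$ differ with probability at most $D/K^i$. The expected cost of the step is therefore at most
\begin{equation}\label{eq:jump}
\sum_{i\ge0}\min(1,D/K^i)\le\log_KD+3 .
\end{equation}
An edge that is cut when a recursive subtree of $j$ levels is split has length less than $f^j$. The recursion has depth $\lceil\log L\rceil$. At each depth, the subtrees that meet a fixed path have $L$ levels in total. Hence the expected cost of all steps from a root to a segment is at most
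\[ \Phi=2i_0+L\lceil\log L\rceil\log_Kf+3L=g\log\ell+O(h), \]
where the middle term is omitted if $L=0$. This bounds $t_q$. A write crosses each edge of its path at most once and does so in a batch of $\beta$, so its share of these steps is $\Phi/\beta$. When a batch is carried out, each write after the first takes a step inside one segment. By~\eqref{eq:jump}, this costs $h-g+O(1)$. The theorem follows.
\end{proof}

\section{The Cost of a Query}\label{sec:query}

We turn to the lower bound and fix the following parameters:
\begin{gather*}
\gamma=\lceil\log\ell\rceil,\qquad \Delta=B^\gamma,\qquad \delta=\log_K\Delta=\gamma h/\ell,\qquad \Lambda=\log\frac{\ell}{4\gamma},\\
J=\lfloor\ell/\gamma\rfloor-2,\qquad s_j=M\Delta^{j+1},\qquad R_j=s_j/B^8\qquad(0\le j\le J).
\end{gather*}
We may assume $\gamma\ge10$. Then $R_0\ge M$, $s_J\le n/\Delta$, and $h-3\delta\le\delta J\le h$. Also, $\delta=O(h/\gamma)$.

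Fix the random string and a state $\sigma$ in which the set $U$ of absent keys has size at least $n/2$. For $x\in U$, let $Q(x)$ be the set of pages that are not cached in $\sigma$ and that a query for $x$ would access. Call $x$ \emph{short} if $|Q(x)|\le B^2$, and \emph{long} otherwise. The \emph{popularity} of a node $v$ and the \emph{rank} of a page $c$ are
\[ p(v)=\frac1n\,\bigl|\{x\in U \text{ short}: Q(x)\text{ contains a page in the subtree of }v\}\bigr|,\qquad
r(c)=\min_{0\le i\le d}\frac{K^i}{p(c^{(i)})}, \]
where a quotient with denominator zero is infinite. In a table of $R$ pages that is probed uniformly, the pages have rank about $R$. Taking the minimum over all ancestors ensures that nearby pages have similar ranks.

\begin{lemma}\label{lem:rank}
(a) $p(c^{(i)})\le K^i/r(c)$ for all $c$ and $i$.
(b) At most $B^3R$ pages have rank at most $R$.
(c) If $c$ and $c'$ have the same ancestor on layer $i$, then $r(c')\le K^ir(c)$.
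\end{lemma}

\begin{proof}
Part (a) is immediate. A node on layer $i$ has $K^i$ pages in its subtree, so
\[ \sum_c\frac1{r(c)}\le\sum_c\sum_i\frac{p(c^{(i)})}{K^i}=\sum_vp(v)\le(d+1)B^2\le B^3 . \]
This gives (b). For (c), let the minimum for $c$ be attained on layer $k$. If $k\ge i$, then $r(c')\le r(c)$. Otherwise $p(c^{(i)})\ge p(c^{(k)})\ge1/r(c)$, and hence $r(c')\le K^i/p(c^{(i)})\le K^ir(c)$.
\end{proof}

For $0\le j<J$, a key $x\in U$ \emph{covers scale $j$} if it is long or if $Q(x)$ contains a page $c$ with $R_j<r(c)\le R_{j+1}$. Otherwise it \emph{skips} the scale. Let $N(\sigma)$ be the average, over $x\in U$, of the number of scales that $x$ covers.

\begin{lemma}\label{lem:query}
In state $\sigma$, a query for a uniformly random absent key causes at least $\Lambda\delta N(\sigma)-h-1$ faults in expectation.
\end{lemma}

\begin{proof}
Call a node \emph{hot} if its popularity exceeds $1/R_0$, and \emph{cold} otherwise. The parent of a hot node is hot. A query for $x$ accesses all ancestors of the pages in $Q(x)$. It faults on the cold ones unless they are cached in $\sigma$. Each cold node serves in this way for at most $n/R_0$ short keys. Hence the cached cold nodes save at most $2m/R_0\le1$ fault on average.

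Let $x$ be short and cover $N\ge1$ scales. Mark one page of $Q(x)$ for each of them. On each layer $i$, partition the marked pages into classes. Pages with the same cold ancestor on layer $i$ form a class, and all pages whose ancestor on layer $i$ is hot form one further class. The partitions become coarser as $i$ grows, and there is a single class on layer $d$.

We claim that a class of size $k$ on layer $i$ satisfies $i\ge\delta(k-2)$. Its pages belong to $k$ different scales. For $k\ge2$, two of their ranks therefore differ by a factor of at least $\Delta^{k-2}$. If the class is cold, Lemma~\ref{lem:rank}(c) gives $K^i\ge\Delta^{k-2}$. If it is hot, all its ranks are below $K^iR_0$, whereas the largest exceeds $R_0\Delta^{k-1}$. This proves the claim.

Obtain the sequence of partitions from the $N$ singletons by $N-1$ merges of two sets, and assign each merge to the layer on which it first takes effect. If layer $i$ has $\pi_i$ classes, then $\pi_i-1$ merges are assigned to higher layers. Moreover, layer $i$ contains at least $\pi_i-1$ cold ancestors of marked pages. So the total number of cold ancestors is at least the sum of the layers of all merges. A merge that creates a set of size $k$ lies on a layer $i\ge\delta(k-2)$. The sizes $k$ add up to the external path length of a binary tree with $N$ leaves, which is at least $N\log N$. The number of cold ancestors is thus at least
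\[ \delta(N\log N-2N)\ \ge\ \delta N\bigl(\log(\ell/\gamma)-2\bigr)-\delta\ell/\gamma\ =\ \Lambda\delta N-h . \]
Here we used $N\log(z/N)\le z$ with $z=\ell/\gamma$. The final bound is trivial for $N=0$. A long key causes more than $B^2\ge\Lambda\delta J$ faults. Averaging over $x$ completes the proof.
\end{proof}

For $R\ge M$, the \emph{$R$-patch} of $\sigma$ consists of the private state, the list of cached nodes, and the addresses and contents of all pages that are cached or have rank at most $R$. A page and its address take at most $2B^2$ bits. By Lemma~\ref{lem:rank}(b), an $R$-patch can be written with $O(B^5R)$ bits. As a first use of patches, we show that even slow updates do not spare a query one page walk.

\begin{lemma}\label{lem:walk}
Every error-free membership structure has $t_q\ge(1-o(1))h$.
\end{lemma}

\begin{proof}
Fix the random string and insert $\lfloor n/2\rfloor$ distinct random keys. Let $R=n/B^8$. For a possible $R$-patch $Z$, let $A(Z)$ be the set of keys whose query, started from $Z$, accesses only pages of $Z$ and answers ``no''. For the actual patch, this set contains no inserted key. A fixed set of at least $n/B$ keys has this property with probability $2^{-\Omega(n/B)}$, and there are only $2^{O(n/B^3)}$ patches. Hence, with probability $1-o(1)$, all but $n/B$ absent keys $x$ have a page of rank greater than $R$ in $Q(x)$. By Lemma~\ref{lem:rank}(a), the ancestors of this page on layers $i\le\log_K(R/R_0)=h-\delta$ are cold. As in the previous proof, cached cold nodes save at most one fault on average, and long keys cost more than $h$ anyway.
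\end{proof}

\section{The Cost of an Insertion}\label{sec:insert}

We now show that each skipped scale costs about $\delta$ faults per insertion. Let $T=\lfloor n/2\rfloor$ and $\rho\in[0,1]$. The \emph{$\rho$-workload} inserts a uniformly random sequence $x_1,\dots,x_T$ of distinct keys. After each insertion, independently with probability $\rho$, it queries a uniformly random absent key. Queries may modify the state. Theorem~\ref{thm:main} needs only $\rho=0$.

Let $\sigma_t$ be the state immediately after the $t$-th insertion, and let $U_t$ be the set of keys absent at that time. Let $\mu_j(t)$ be the fraction of $U_t$ that skips scale $j$ in $\sigma_t$. The mean number of covered scales is
\[ \kappa=\frac1T\sum_{t=1}^T\E\,N(\sigma_t)=J-\frac1T\sum_{t=1}^T\sum_{j<J}\E\,\mu_j(t). \]

\begin{theorem}\label{thm:insert}
Let $F$ be the number of faults caused by a membership structure with error $\eta\le 1/2$ on the $\rho$-workload. Then
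\[ \E F/T\ \ge\ (1-2\eta)h-\delta\kappa-O(h/\gamma). \]
\end{theorem}

We may assume $\E F\le Th$. The proof needs some definitions and two lemmas.

Choose $\theta$ uniformly from $\{0,\dots,s_J-1\}$. The \emph{$J$-windows} are the intervals $(\theta+ks_J,\ \theta+(k+1)s_J]$ that are contained in $(0,T]$. For $j<J$, divide every $(j+1)$-window into $\Delta$ consecutive \emph{$j$-windows} of length $s_j$, its children. For a window $I=(a,b]$, let $X_I=\{x_{a+1},\dots,x_b\}$, and let $F_I$ be the number of faults between $\sigma_a$ and $\sigma_b$.

Let $\omega$ consist of $\theta$, the random string, the times of the queries, and the position of each queried key in the sorted list of absent keys. Then $\omega$ is independent of $x_1,\dots,x_T$. Given $\omega$, the state $\sigma_t$ is a function of $x_1,\dots,x_t$.

Consider a $j$-window $I=(a,b]$ with $j<J$, and write $s=s_j$. For a possible $R_j$-patch $Z$, let $\sigma_a[Z]$ be the state obtained by overwriting $\sigma_a$ with $Z$. A set $G\subseteq U_a$ is \emph{thin} for $Z$ if
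\begin{itemize}
\item in $\sigma_a[Z]$, the query for each key of $G$ halts and answers ``no'', and
\item each page outside $Z$ is accessed by at most $n/R_{j+1}$ of these queries.
\end{itemize}
Let $G(Z)$ be the lexicographically first thin set of maximum size. It is determined by $\omega$, by $x_1,\dots,x_a$, and by $Z$.

Let $Z_I$ be the $R_j$-patch of $\sigma_b$. It takes $O(s/B^3)$ bits. Call a page \emph{dirty} if it is outside $Z_I$ and is accessed between $\sigma_a$ and $\sigma_b$. The states $\sigma_a[Z_I]$ and $\sigma_b$ differ only in dirty pages. So a query that avoids dirty pages in one of the two states runs identically in the other.

A key of $X_I\cap G(Z_I)$ is \emph{caught} in $I$ if its query answers ``yes'' in $\sigma_b$. In $\sigma_a[Z_I]$, the query for such a key answers ``no'' and must therefore access a dirty page. The first such page is a \emph{witness} of $I$. Let $Y_I$ be the number of keys caught in $I$, and let $Y$ be the sum of $Y_I$ over all $j$-windows with $j<J$.

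\begin{lemma}\label{lem:caught}
$\E Y\ge T\bigl((1-2\eta)J-\kappa\bigr)-O(TJ/B)$.
\end{lemma}

\begin{proof}
Fix $\theta$ and a $j$-window $I=(a,b]$. Take the keys of $U_b$ that skip scale $j$ in $\sigma_b$. They are short, and every page outside $Z_I$ that their queries access has rank greater than $R_{j+1}$. By Lemma~\ref{lem:rank}(a), each such page is accessed by at most $n/R_{j+1}$ of them. Discard the keys whose query is answered wrongly, and those whose query accesses one of the at most $F_I+m$ dirty pages. The remaining keys form a thin set for $Z_I$. Since $|U_a|\ge n/2$ and $|U_b|/|U_a|\ge1-1/B$, we get
\[ \E\,\frac{|G(Z_I)|}{|U_a|}\ \ge\ \E\,\mu_j(b)-\eta-\frac1B-\frac{2\,\E(F_I+m)}{R_{j+1}} . \]

Given $\omega$ and $x_1,\dots,x_a$, the set $X_I$ is a uniformly random $s$-subset of $U_a$. By Hoeffding's inequality for sampling without replacement~\cite{Hoeffding}, a fixed patch $Z$ violates
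\[ |X_I\cap G(Z)|\ \ge\ s\,\bigl(|G(Z)|/|U_a|-1/B\bigr) \]
with probability at most $\exp(-2s/B^2)$. There are $2^{O(s/B^3)}$ patches. So with probability at least $1-1/B$, the inequality holds for all of them, and in particular for $Z_I$. In expectation, at most $\eta s$ keys of $X_I$ are answered wrongly in $\sigma_b$. Using $s/R_{j+1}=B^8/\Delta$, we obtain
\[ \E Y_I\ \ge\ s\bigl(\E\,\mu_j(b)-2\eta-3/B\bigr)-2(B^8/\Delta)\,\E(F_I+m). \]

Now sum over the $j$-windows. The last terms add up to at most $2(B^8/\Delta)(Th+T)=O(T/B)$. Over the choice of $\theta$, every time $t\in[s_J,T-s_J]$ is the end of a $j$-window with probability exactly $1/s_j$. There are $O(T/B)$ other times. Hence the $j$-windows contribute at least $\sum_t\E\,\mu_j(t)-2\eta T-O(T/B)$ to $\E Y$. Summing over $j$ gives the lemma.
\end{proof}

One access can supply witnesses for many scales, so it would not suffice to count witnesses. We count the information in their addresses instead.

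\begin{lemma}\label{lem:entropy}
$\E F\ge\delta\,\E Y-O(Th/\gamma)$.
\end{lemma}

\begin{proof}
Fix $\omega$. We write $\Ent$ for entropy and $\Inf$ for mutual information. For each $j$-window $I$ and each witness $c$ of $I$, store the record $(c,j)$ with the first $0$-window inside $I$ in which $c$ is accessed. Let $W$ be the resulting collection of lists, one per $0$-window. It has at most $TJ$ records, and it determines the witnesses of every window. We bound $\Ent(W)$ from both sides.

\medskip\noindent\emph{The witnesses have a short description.}
Sort the list of each $0$-window $I$ by page number. A page number has $d$ digits in base $K$. Describe a record by $j$, by the number $k$ of digits that remain after removing the longest prefix shared with the previous record, and by these $k$ digits. For the first record, $k=d$. This takes $k\log K+O(\log B)$ bits. The values $k$ add up to the number of non-root nodes on the translation paths of the listed pages. All these nodes are accessed in $I$, so there are at most $F_I+m$ of them. There are at most $T/s_0\le T/m$ lists, and we terminate each with a marker. Hence
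\begin{equation}\label{eq:short}
\Ent(W)\le\E F\cdot\log K+O(TJ\log B).
\end{equation}

\medskip\noindent\emph{The witnesses reveal the order of the insertions.}
Disclose the input as follows. For $t=0,1,\dots$, first disclose the sets $X_I$ of all windows of the form $I=(t,b]$, longest first, and then disclose $x_{t+1}$. Let $\Hist_I$ be everything disclosed before $X_I$. By the chain rule,
\begin{equation}\label{eq:chain}
\Ent(W)\ge\sum_I\Inf(W;X_I\mid\Hist_I),
\end{equation}
where $I$ ranges over the $j$-windows with $j<J$.

Consider such a window $I=(a,b]$ of length $s$. Knowing $\Hist_I$ is equivalent to knowing $x_1,\dots,x_a$ and the key sets of the proper ancestors of $I$. It determines the set $V$ of keys inserted from time $a+1$ to the end of the parent of $I$. If $I$ is the $k$-th child from the right, then $|V|=ks$. Given $\Hist_I$, the set $X_I$ is a uniformly random $s$-subset of $V$. Therefore
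\[ \Ent(X_I\mid\Hist_I)=\log\binom{ks}{s}\ge s\log k . \]

Let $C$ be the set of keys in $G(Z_I)$ whose query in $\sigma_a[Z_I]$ accesses a witness of $I$. It contains all keys caught in $I$, so $y=|X_I\cap C|$ is at least $Y_I$. The window has at most $s$ witnesses and $G(Z_I)$ is thin, so
\[ |C|\le sn/R_{j+1}=nB^8/\Delta . \]
Let $D=|C\cap V|-y$ be the number of keys of $C$ that are inserted later in the parent window. The set $C$ is determined by $x_1,\dots,x_b$, and each later key is uniformly distributed in $U_b$. Hence $\E D\le\Delta s\cdot2B^8/\Delta=2B^8s$.

Given $\Hist_I$ and $C$, we can describe $X_I$ by the number $y$, a $y$-subset of $C\cap V$, and an $(s-y)$-subset of $V$. We use the bound $\binom{zs}{q}\le z^qs^q/q!\le z^qe^s$. Since $|C\cap V|\le(1+D/s)s$, the number of choices for the first subset is at most $(1+D/s)^se^s$. For the second it is at most $k^{s-y}e^s$. By Jensen's inequality,
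\[ \Ent(X_I\mid\Hist_I,C)\le(s-\E y)\log k+O(s\log B). \]
Finally, $C$ is a function of $\Hist_I$, $W$, and $Z_I$, and $\Ent(Z_I)=O(s)$. Thus
\[ \Inf(W;X_I\mid\Hist_I)\ \ge\ \Inf(C;X_I\mid\Hist_I)-\Ent(Z_I)\ \ge\ \E Y_I\cdot\log k-O(s\log B). \]

We have $Y_I\log k\ge Y_I\log\Delta-s\log(\Delta/k)$. Over the children of one window, $\log(\Delta/k)$ has average at most $\log e$. The lengths of all windows in~\eqref{eq:chain} add up to at most $TJ$. Therefore
\begin{equation}\label{eq:long}
\Ent(W)\ge\E Y\cdot\log\Delta-O(TJ\log B).
\end{equation}
Combine \eqref{eq:short} and \eqref{eq:long}, divide by $\log K$, and average over $\omega$. The error term is $O(TJ\log_KB)=O(TJ\delta/\gamma)=O(Th/\gamma)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:insert}]
The two lemmas give $\E F/T\ge(1-2\eta)\delta J-\delta\kappa-O(\delta J/B)-O(h/\gamma)$. Now use $h-3\delta\le\delta J\le h$ and $\delta=O(h/\gamma)$.
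\end{proof}

\section{The Trade-Off}

A scale costs about $\delta$ faults per insertion if it is skipped, and about $\Lambda\delta$ faults per query if it is covered. It remains to add up.

\begin{theorem}\label{thm:lower}
On a VAT-machine with online replacement, every membership structure with error $\eta\le1/2$ satisfies
\[ t_q\ \ge\ \bigl((1-2\eta)h-t_u\bigr)(\log\ell-\log\log\ell)-O(h). \]
\end{theorem}

\begin{proof}
We may assume $t_u\le(1-2\eta)h$. Run the $0$-workload. Theorem~\ref{thm:insert} gives $\delta\kappa\ge(1-2\eta)h-t_u-O(h/\gamma)$. Now stop at a uniformly random time and query a random absent key. Lemma~\ref{lem:query} gives $t_q\ge\Lambda\delta\kappa-h-1$. The theorem follows, since $\Lambda\le\gamma$ and $\Lambda=\log\ell-\log\log\ell-O(1)$.
\end{proof}

The factor $1-2\eta$ is best possible. Use a plain array, let the random string select each key with probability $2\eta$, ignore insertions of the selected keys, and answer queries for them by a coin flip. This has error $\eta$, update cost $(1-2\eta)h+O(1)$, and query cost $h+O(1)$.

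\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $t_{\min}$ be the additive term in the update cost of Theorem~\ref{thm:upper}. Since $h,B\ge\ell$, we have $t_{\min}\log\ell=O(h)$. Theorem~\ref{thm:upper} with $g=h-t_u+t_{\min}$ gives the upper bound. Theorem~\ref{thm:lower} with $\eta=0$ gives the lower bound, and together with Lemma~\ref{lem:walk} it gives the $\Theta$-bound.
\end{proof}

So far, updates and queries had separate budgets. A data structure might instead leave work to the queries and amortize over all operations. A clairvoyant replacement strategy might also keep the nodes that the next query needs. The next theorem allows both.

\begin{theorem}\label{thm:mixed}
Let $\ell^{-1/4}\le\rho=o(1)$ and $\lambda=\rho\log\ell$. On the $\rho$-workload, every error-free membership structure causes at least
\[ (1-o(1))\,h\,\frac{\lambda}{1+\lambda} \]
expected faults per insertion, counting the faults of all operations. This holds even with optimal offline replacement. One of the structures of Theorem~\ref{thm:upper} causes at most $(1+o(1))\,h\min(1,\lambda)$.
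\end{theorem}

\begin{proof}
A plain array costs $(1+\rho)(h+O(1))$ per insertion. The structure with $g=h$ costs $t_{\min}+\rho(h\log\ell+O(h))$, and $t_{\min}=O(h\log\ell/\sqrt\ell)=o(\lambda h)$. This proves the upper bound.

For the lower bound, suppose first that replacement is online. Theorem~\ref{thm:insert} and Lemma~\ref{lem:query} give
\[ \E F/T\ge h-\delta\kappa-O(h/\gamma)\qquad\text{and}\qquad\E F/T\ge\rho(\Lambda\delta\kappa-h-1). \]
Multiply the first inequality by $\rho\Lambda$ and add the second. This yields $(1+\rho\Lambda)\,\E F/T\ge(1-O(1/\gamma))\rho\Lambda h$. Since $\rho\Lambda=(1-o(1))\lambda$, the bound follows.

Sleator and Tarjan~\cite{ST} showed that, on any request sequence, LRU with $m'\ge m$ slots causes at most $m'/(m'-m+1)$ times as many faults as the optimal strategy with $m$ slots, plus $m$. Take $m'=Bm$ and apply the online bound to the larger machine. This replaces $\ell$ by $\ell-1$ and $h$ by $(1-1/\ell)h$. It loses a factor of at most $B/(B-1)$ and an additive $m/T=o(1)$ per insertion. All these changes are absorbed by the factor $1-o(1)$.
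\end{proof}

The two bounds of Theorem~\ref{thm:mixed} are within a factor $2+o(1)$, and they agree asymptotically if $\lambda\to0$ or $\lambda\to\infty$. Hence more than a constant factor can be gained over a plain array exactly when writes outnumber reads by $\omega(\log\ell)$. In the EM-model, a buffered search tree overtakes a plain array only at a ratio of order $\ell$.

\section{Conclusion}

Buffering can remove the cost of address translation from writes only by charging it to reads, and the exchange rate is $(1+o(1))\log_2\log_B(n/M)$. The bounds are asymptotic in $\ell$ and make no numerical prediction for present-day translation trees of depth four or five. We leave open the second-order term $\log\log\ell$ in Theorem~\ref{thm:main} and the factor of two in Theorem~\ref{thm:mixed}.

\end{document}
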